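\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\mathrm{tr}}

\title{Staged Side Payments without Money Burning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jackson and Wilkie showed that players who can commit to side payments before a game may still fail to reach an efficient outcome. Geffner, Oesterheld and Conitzer recovered efficiency by changing the model in two ways: commitments are made in capped rounds, and players may burn money. We ask whether the burning is needed, and show that it is not.

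In a finite game with at least two players and a small enough cap, transfers between the players implement every welfare-maximizing payoff profile that gives each player strictly more than her \emph{robust threat value}. In almost every game this value is her worst Nash payoff, and the efficient equilibrium payoffs with and without burning have the same limit as the cap vanishes. For profiles that Pareto improve a strict pure equilibrium we give an explicit cap. For those that Pareto improve an equilibrium in dominant strategies, \emph{every finite cap} works, however large. We assume public votes, and we use a public random signal only in subgames that no unilateral deviation can reach.
\end{abstract}

\section{Introduction}\label{sec:intro}

If the winners from a change of behavior can compensate the losers, one expects binding promises of payment to lead to efficiency. Jackson and Wilkie~\cite{JW} showed that this can fail, because the promises are themselves chosen strategically. Consider the following Prisoner's Dilemma.

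\begin{example}\label{ex:pd}
\[
\begin{array}{|c||c|c|}\hline
 & C & D\\ \hline\hline
C & (5,5) & (0,8)\\ \hline
D & (8,0) & (1,1)\\ \hline
\end{array}
\]
\end{example}

Whatever player 2 promises, player 1 can promise to give it all back and to pay $2$ more on $(D,C)$. This makes $(D,C)$ the only equilibrium and earns her $6$. Player 2 can do the same, and there are only $10$ units to share.

Geffner, Oesterheld and Conitzer~\cite{GOC} proposed a remedy. Promises are made in rounds, each round is subject to a cap $\delta$, and any player can end the process after any round. Their main theorem states that, for a suitable cap, this implements every welfare-maximizing payoff profile that strictly Pareto improves a non-degenerate Nash equilibrium.

Their model also gives the players a second new power: they may promise to \emph{burn} money. The constructions in~\cite{GOC} depend on it. They make the unwanted outcomes unattractive by destroying utility there, while the original equilibrium is kept as a threat. It is therefore unclear whether efficiency comes from the staging or from the burning. The distinction matters for enforcement. A promised transfer has a beneficiary among the players who will insist on it, whereas all of them would gladly waive a promise to burn once it falls due.

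Without burning, the approach of keeping the original equilibrium fails already in Example~\ref{ex:pd}. Transfers do not change the social welfare $w$ of any outcome. If $(C,C)$ and $(D,D)$ were both equilibria after some transfers, adding the four incentive constraints would give
\[
12=w(C,C)+w(D,D)\ \ge\ w(C,D)+w(D,C)=16 .
\]
Thus the players must give up their threat before they reach their goal.

They can do so by replacing one threat with another. Let the cap be $1$, and let all payments be made one unit at a time. First, player 1 promises $3$ on every outcome (left panel). Then player 2 promises $2$ on $(D,D)$, followed by $7$ on $(C,D)$ (middle panel). Finally, player 2 promises $3$ on $(C,C)$ (right panel).
\[
\begin{array}{|c||c|c|}\hline
 & C & D\\ \hline\hline
C & (2,8) & (-3,11)\\ \hline
D & (5,3) & (-2,4)\\ \hline
\end{array}
\quad
\begin{array}{|c||c|c|}\hline
 & C & D\\ \hline\hline
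C & (2,8) & (4,4)\\ \hline
D & (5,3) & (0,2)\\ \hline
\end{array}
\quad
\begin{array}{|c||c|c|}\hline
 & C & D\\ \hline\hline
C & (5,5) & (4,4)\\ \hline
D & (5,3) & (0,2)\\ \hline
\end{array}
\]
At the end, $(C,C)$ is an equilibrium. After a unilateral deviation in any round, there is an equilibrium in which the deviator gets at most $5$. It is $(D,D)$ in rounds 1--3, lies in row $D$ in rounds 4--5, is $(D,C)$ in rounds 6--12, and lies in column $C$ in rounds 13--15.

Our main result (Theorem~\ref{thm:main}) shows that, for small caps, transfers alone implement every payoff profile covered by the main theorem of~\cite{GOC}. In fact, the target need not Pareto improve any single equilibrium, and the game need not have a non-degenerate one. It suffices that the target maximizes welfare and that each player gets strictly more than her worst equilibrium payoff, with a margin that survives small perturbations of the game. All our results use two conventions, public votes and an off-path public signal, which we explain in Section~\ref{sec:model}.

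The proof starts from the fact that unconditional transfers shift payoffs without changing incentives. Hence \emph{any} non-degenerate inefficient equilibrium can be turned into a threat against all players at once. We then deform the game so that the support of the threat shrinks until it is pure, and move this pure threat to an efficient outcome one player at a time. If an efficient equilibrium appears along the way, we finish with it instead.

\subsection{Small Caps vs.\ Finite Caps}

It is natural to think that the cap helps because it keeps deviations small. It also helps for a second reason: a player who spends her whole allowance on returning a payment has nothing left to add to it. Theorem~\ref{thm:pure} exploits this. If the game has an equilibrium in dominant strategies, then every welfare-maximizing profile that weakly Pareto improves it can be implemented by transfers under every finite cap. In Example~\ref{ex:pd}, a cap of one million supports $(5,5)$. With no cap, the argument of Jackson and Wilkie rules out every equilibrium that starts with deterministic transfers, however many rounds are allowed. In other games, such as the Battle of the Sexes, deterministic transfers do need a small cap (Proposition~\ref{prop:caps}).

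\subsection{Related Work}

The closest work is~\cite{GOC}, from which we take the protocol and the notion of non-degeneracy. We also borrow two ideas from its proofs: turning a compact path of games into a sequence of small commitments, and using products of mean-zero functions to change payoffs without disturbing a mixed equilibrium. Jackson and Wilkie~\cite{JW} study uncapped transfers without burning. The refund argument above, which we reuse in Proposition~\ref{prop:caps}, is theirs. For three or more players they also obtain positive results, in which players bind themselves by promising large payments should they deviate. The first stage in our proof of Theorem~\ref{thm:pure} is a capped version of this device.

Other papers obtain efficiency with budget-balanced transfers by strengthening the contracts or relaxing the solution concept. Goranko and Turrini~\cite{GT} allow offers that are conditional on a counter-offer. Liu, Farina and Ozdaglar~\cite{LFO} support welfare-maximizing play either in the agent normal form, for polymatrix games, or through a mediator who makes the prescribed strategies binding. Our commitments are unilateral and irrevocable, and they leave all actions available. Geffner~\cite{G} compares orders of commitment in sender-receiver games with uncapped transfers and burning.

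Gradual commitment has also been studied in contribution games~\cite{MM} and disarmament games~\cite{DC}. The value of an outside party who absorbs payments is familiar from Holmstr\"om's work on teams~\cite{Hol}. Like d'Aspremont and G\'erard-Varet~\cite{AGV}, we often balance the budget by charging a payment to someone who cannot influence it. Finally, the support reduction in Section~\ref{sec:two} resembles a pivot of the Lemke--Howson algorithm~\cite{LH}.

Section~\ref{sec:defs} sets up the model and Section~\ref{sec:results} states the results. We treat pure equilibria in Section~\ref{sec:pure} and the general case in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:three}--\ref{app:caps} contain the remaining proofs.

\section{Basic Definitions and Notation}\label{sec:defs}

\subsection{Normal-form games}

Throughout, $\Gamma=(P,A,U)$ is a finite game with players $P=\{1,\dots,n\}$, where $n\ge2$, and outcomes $A=A_1\times\dots\times A_n$. Player indices are taken modulo $n$. We identify a game on $(P,A)$ with its utilities $u\in\R^{P\times A}$ and measure distances in the maximum norm. For a mixed profile $\sigma$, we write $u(\sigma)\in\R^n$ for the expected payoffs and $w(\sigma):=\sum_iu_i(\sigma)$ for the welfare. Inequalities between vectors, weak or strict, are meant in every coordinate.

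Let $w_{\max}:=\max_{a\in A}w(a)$. A strategy profile, or a payoff vector, is \emph{efficient} if its total payoff is $w_{\max}$. We write $Z:=\{z\in\R^n:\sum_iz_i=0\}$. Adding the same $z\in Z$ to all outcomes is a \emph{lump-sum transfer}.

\subsection{$\delta$-commitment games}\label{sec:model}

Fix a cap $0<\delta<\infty$. We describe a \emph{pledge} of player $i$ by its effect $t\in\R^{P\times A}$ on the utilities. On each outcome $a$ it must satisfy
\[
t_i(a)\ge-\delta,\qquad t_j(a)\ge0\ \text{ for } j\ne i,\qquad \textstyle\sum_jt_j(a)\le0 .
\]
The pledge is \emph{balanced} if the last sum is always $0$, so that nothing is burned. Note that a pledge never raises its author's utility. It also changes the difference between two utilities of the same player by at most $\delta$.

The game $\Gamma^\delta$ of~\cite{GOC} runs as follows.
\begin{enumerate}
\item The players choose pledges simultaneously. These are announced and added to the current utilities.
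\item The players vote. If all vote to continue, a new round begins at Step 1.
\item Otherwise they play the current game and receive its payoffs.
\end{enumerate}
We denote by $\Gamma^\delta_{\tr}$ the variant in which only balanced pledges are available. Endless negotiation is assigned some fixed payoff, whose value plays no role.

We adopt two conventions. First, individual votes are public. Second, a public uniform random signal is observed before each step. This signal is not part of the model in~\cite{GOC}. We need it only after a vote in which \emph{all} players continue although all were supposed to stop. A new round then starts from an arbitrary game, and with a continuum of pledges the existence of a continuation equilibrium is not automatic. Without the signal, our strategies are still a Nash equilibrium of every subgame that is not preceded by such a vote.

\begin{definition}
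A payoff vector $x$ is \emph{implementable by transfers with cap $\delta$ in $R$ rounds} if $\Gamma^\delta_{\tr}$ and $\Gamma^\delta$ both have a subgame perfect equilibrium with payoff $x$, and on the path of both equilibria the players make the same deterministic sequence of $R$ rounds of balanced pledges.
\end{definition}

Thus nobody burns money on the path, and the path is stable whether or not a deviator may burn.

\subsection{Threat Values and Non-Degenerate Equilibria}

\begin{definition}
The \emph{threat value} $v_i(u)$ is the lowest payoff of player $i$ in a Nash equilibrium of $u$. Her \emph{robust threat value} is
\[
\bar v_i(u):=\inf_{\epsilon>0}\ \sup_{\|u'-u\|<\epsilon}v_i(u').
\]
\end{definition}

The function $\bar v_i$ is upper semicontinuous by construction. The function $v_i$ is lower semicontinuous, since limits of equilibria are equilibria. Adding a constant to $u_i$ adds it to both.

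Let $\sigma$ be an equilibrium with supports $S_1,\dots,S_n$. For mixed profiles $p$ with these supports, define the \emph{indifference map}
\[
F_u(p):=\Big(\big(u_i(a_i,p_{-i})\big)_{a_i\in S_i}\ \text{modulo constants}\Big)_{i\in P}.
\]
Its domain and target both have dimension $\sum_i(|S_i|-1)$, and $F_u(\sigma)=0$. We call $\sigma$ \emph{non-degenerate} if $DF_u(\sigma)$ is invertible and no action outside $S_i$ is a best reply to $\sigma_{-i}$. This restates Definition~2 of~\cite{GOC}. A pure equilibrium is non-degenerate exactly when it is strict.

By the implicit function theorem, a non-degenerate equilibrium $\sigma$ \emph{persists}: every game close to $u$ has exactly one equilibrium close to $\sigma$, and this equilibrium is non-degenerate, has the same supports and varies continuously. In particular,
\begin{equation}\label{eq:threat}
\bar v(u)\le u(\sigma).
\end{equation}
A game is \emph{regular} if all its equilibria are non-degenerate. A regular game has finitely many equilibria, and $\bar v=v$ by~\eqref{eq:threat}. Almost every game is regular and has an odd number of equilibria~\cite{Har}. Since the number of equilibria is constant near a regular game, it is odd in every regular game.

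\section{Main Results}\label{sec:results}

All statements refer to the model of Section~\ref{sec:model}. The constants in $O(\cdot)$ depend on $\Gamma$ and $x$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite game with $n\ge2$ players, and let $x$ be an efficient payoff vector with $x>\bar v(\Gamma)$. Then, for all sufficiently small $\delta>0$, $x$ is implementable by transfers with cap $\delta$ in $O(1/\delta)$ rounds.
\end{theorem}

By~\eqref{eq:threat}, the hypothesis holds if $x$ strictly Pareto improves a non-degenerate equilibrium. So the main theorem of~\cite{GOC} holds without burning. The hypothesis also holds if all equilibria of $\Gamma$ have the same payoff vector $y$ and $x>y$, since then $\bar v=y$. This covers degenerate games such as the normal form of the finitely repeated Prisoner's Dilemma.

In almost every game the threshold cannot be lowered, even with burning and randomized pledges.

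\begin{corollary}\label{cor:limit}
Suppose that $\Gamma$ is regular and has a unique efficient outcome. As $\delta\to0$, the sets of efficient subgame perfect payoffs of $\Gamma^\delta$ and of $\Gamma^\delta_{\tr}$ both converge in Hausdorff distance to
\[
X:=\Big\{x\in\R^n:\ x\ge v(\Gamma),\ \textstyle\sum_ix_i=w_{\max}\Big\}.
\]
\end{corollary}

For pure equilibria we can say which caps suffice. Let $b$ be a pure Nash equilibrium of $u$. An action $a_i$ is \emph{provocative} if, at the outcome $(a_i,b_{-i})$, some player $j\ne i$ has a strictly better reply than $b_j$. Let
\[
\delta^*(u,b):=\min\{u_i(b)-u_i(a_i,b_{-i}):\ i\in P,\ a_i\text{ provocative}\},\qquad\min\emptyset:=\infty .
\]
This is positive if $b$ is strict. It is infinite if each $b_j$ is \emph{dominant}, by which we mean a best reply to every profile of the other players.

\begin{theorem}\label{thm:pure}
Let $\Gamma$ be a finite game with $n\ge2$ players and a pure Nash equilibrium $b$, and let $x\ge u(b)$ be efficient. For every finite $\delta$ with $0<\delta\le\delta^*(u,b)$, $x$ is implementable by transfers with cap $\delta$ in $O(1+1/\delta)$ rounds. In particular, if each $b_j$ is dominant, every finite cap works.
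\end{theorem}

\subsection{About the Role of the Cap}

The following games show the limits of these results. The last one is Example~3 of~\cite{GOC}, whose only equilibrium is strict and pays $(0,0)$.

\begin{example}\label{ex:caps}
\[
\begin{array}{|c||c|c|}\hline
 & L & R\\ \hline\hline
T & (2,1) & (0,0)\\ \hline
B & (0,0) & (1,2)\\ \hline
\end{array}
\quad
\begin{array}{|c||c|c|}\hline
 & L & R\\ \hline\hline
T & (1,5) & (3,0)\\ \hline
B & (0,0) & (4,1)\\ \hline
\end{array}
\quad
\begin{array}{|c||c|c|}\hline
 & L & R\\ \hline\hline
T & (0,0) & (-2,-2)\\ \hline
B & (-2,-2) & (10,-3)\\ \hline
\end{array}
\]
\end{example}

\begin{proposition}\label{prop:caps}
Consider subgame perfect equilibria whose first-round pledges are deterministic. In (a)--(c), assume also that these pledges are balanced.
\begin{itemize}
\item[(a)] In Example~\ref{ex:pd} with no cap, there is no such equilibrium.
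\item[(b)] In the left game with $\delta>3$, there is no such equilibrium.
\item[(c)] In the middle game, $(T,L)$ is efficient and $\delta^*(u,(T,L))=1$. For $\delta>1$, no such equilibrium has payoff $(1,5)$.
\item[(d)] In the right game with burning and no cap, any such equilibrium that is efficient gives player 2 at most $-2$.
\end{itemize}
\end{proposition}

By (a) and (c), the cap in Theorem~\ref{thm:pure} must be finite, and the bound $\delta^*$ cannot be raised in general. By (b), Theorem~\ref{thm:main} does not extend to all finite caps. By (d), burning does not replace the cap, at least for deterministic pledges.

\section{Proof of Theorem~\ref{thm:pure}}\label{sec:pure}

In the proofs of both theorems we subtract $x_i$ from $u_i$. Thus $x=0$ and $w\le w_{\max}=0$. Let
\[
\G:=\Big\{u\in\R^{P\times A}:\ \textstyle\sum_iu_i(a)=w(a)\text{ for all }a\in A\Big\}
\]
be the affine space of games that can be reached by transfers.

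\subsection{From Schedules to Equilibria}

A \emph{schedule} starting at $u^0\in\G$ specifies a balanced pledge $t^{r,i}$ for each round $r=1,\dots,R$ and each player $i$. It passes through the games $u^r:=u^{r-1}+\sum_it^{r,i}$. It is \emph{deterrent} if
\begin{equation}\label{eq:deter}
v_i(u^r-t^{r,i}+t)\le0
\end{equation}
for all $r$, all $i$ and all pledges $t$ of player $i$, balanced or not.

\begin{lemma}\label{lem:spe}
Suppose that a deterrent schedule with $R\ge1$ rounds leads from $\Gamma$ to a game that has an equilibrium $\sigma$ with payoff $0$. Then $0$ is implementable by transfers in $R$ rounds.
\end{lemma}

\begin{proof}
The construction is the same in $\Gamma^\delta$ and $\Gamma^\delta_{\tr}$. The players follow the schedule and vote to continue until round $R$. They then vote to stop and, whoever voted to stop, play $\sigma$. If someone makes a wrong pledge, all vote to stop and play an equilibrium of the current game that is worst for her, again regardless of who voted to stop. If the pledges are right but someone votes to stop early, they play an equilibrium that is worst for that voter. Among several deviators, the one with the lowest index is punished. These equilibria can be selected semialgebraically, and hence measurably.

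It remains to specify play after all players continue against their instructions. In that case they make one more round of pledges and vote to stop, and they start afresh if the same thing happens again. Their pledges and actions follow a subgame perfect equilibrium of the game that consists of one round of pledges followed by play. Harris, Reny and Robson~\cite{HRR} prove that a multi-stage game with observed actions, compact action sets, continuous payoffs and public randomization has such an equilibrium. To make it measurable in the current game, we apply their theorem with an additional, indifferent player who first picks that game from the compact set reachable so far.

When all players are told to stop, no single vote has any effect. The actions played always form an equilibrium of the current game. So only deviations from the schedule and early votes to stop need checking. Both end the negotiation at once. By~\eqref{eq:deter}, with $t=t^{r,i}$ for an early vote, they give the deviator at most $0$.
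\end{proof}

\subsection{Moving a Pure Threat}

Fix an efficient outcome $a^*$. We maintain the following invariant for the current game $u$ and an outcome $b$.
\begin{itemize}
\item[(I)] $b$ is a Nash equilibrium of $u$, \ $u(b)\le0$, \ and $\delta\le\delta^*(u,b)$.
\end{itemize}
It holds at the start. If $b_k\ne a^*_k$ for some $k$, let $b':=(a^*_k,b_{-k})$ and fix a player $\ell\ne k$. We show that the following schedule is deterrent and establishes (I) for $b'$.
\begin{enumerate}
\item In each round, every player $j$ pays $\delta$ to player $j+1$ on all outcomes with $a_j\ne b_j$. This is repeated until each $b_j$ beats every other action of $j$ by at least $\delta$ against every profile.
\item Player $\ell$ pays $k$ on all outcomes until $u_k(b)=0$.
\item For each $j\notin\{k,\ell\}$ in turn, one of $j$ and $\ell$ pays the other on all outcomes with $a_k=a^*_k$, until $u_j(b')=0$.
\item Player $\ell$ pays $k$ on all outcomes with $a_k=a_k^*$, until $u_k(b')=0$.
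\end{enumerate}
Each round of Stages 2--4 has a single payer, who pays the same amount, at most $\delta$, on all the outcomes concerned.

\paragraph{Stage 1.} Let $u$ be the game before a round, and let $u'$ be the game after player $i$ deviates in it. On the outcomes $(\cdot,b_{-i})$ the other players pay nothing. Choose a best reply $a_i$ to $b_{-i}$ in $u'$, taking $a_i=b_i$ if possible, and let $c:=(a_i,b_{-i})$. If $a_i\neq b_i$, then
\[
u_i(c)\ge u_i'(c)>u_i'(b)\ge u_i(b)-\delta .
\]
So in either case $a_i$ is not provocative in $u$.

Now let $j\ne i$. We have $u_j'(c)\ge u_j(c)$. On an outcome $(a_j,c_{-j})$ with $a_j\ne b_j$, player $j$ pays $\delta$, receives at most $\delta$ from $i$, and receives nothing else. Therefore
\[
u'_j(a_j,c_{-j})\le u_j(a_j,c_{-j})\le u_j(c)\le u_j'(c).
\]
Thus $c$ is an equilibrium of $u'$, and $u_i'(c)\le u_i(c)\le u_i(b)\le0$.

A round without deviations leaves $u(b)$ unchanged. It raises the advantage of each $b_j$ over any other action, against any profile, by $\delta$. Hence (I) is preserved and the stage terminates.

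\paragraph{Stages 2 and 3.} From now on, a deviation produces a game $u'=u+t$. Here $t$ is the deviator's pledge, and $u$ is the scheduled game before the round if she is the payer, and after the round otherwise. The scheduled payments depend only on $a_k$, so they do not affect the incentives of any $j\ne k$. Since $t$ changes utility differences by at most $\delta$, the action $b_j$ is still dominant in $u'$.

In Stages 2 and 3 the incentives of $k$ are not affected either. So $b$ is an equilibrium of $u'$. As $u(b)\le0$ throughout, the deviator gets at most $0$.

\paragraph{Stage 4.} Every scheduled game satisfies $u(b)\le0$, $u_k(b)=0$, $u_k(b')\le0$, and $u_j(b')=0$ for $j\notin\{k,\ell\}$. In $u'$, the action $b_k$ is at least as good as any action other than $a_k^*$. If $u_k'(b)\ge u_k'(b')$, then $b$ is an equilibrium and we conclude as before.

Otherwise $b'$ is an equilibrium. A deviator $i\ne\ell$ gets at most $u_i(b')\le0$ there. If $\ell$ is the deviator, then $u'_k(b')>u'_k(b)\ge0$ and $u_j'(b')\ge0$ for $j\notin\{k,\ell\}$. Since the total payoff at $b'$ is at most $w(b')\le0$, she too gets at most $0$.

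\medskip
After Stage 4, $b'$ is an equilibrium. It pays $w(b')\le 0$ to $\ell$ and $0$ to everyone else. No action of $k$ is provocative, because the other players' actions are dominant, and every deviation of another player costs at least $\delta$. So (I) holds for $b'$.

After at most $n$ such moves, (I) holds for $a^*$. Then $u(a^*)\le0$ and $w(a^*)=0$, so $u(a^*)=0$. If $b=a^*$ from the start, we run one round of Stage 1. The amounts moved in a stage are at most a constant times $\|u\|+\delta$, where $u$ is the game at its start. Hence there are $O(1+1/\delta)$ rounds in total, and Lemma~\ref{lem:spe} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Safe and Viable Games}

Let $\Phi(u):=\sum_i\bar v_i(u)$. A game $u\in\G$ is \emph{safe} if $\bar v(u)<0$, and \emph{viable} if $\Phi(u)<0$. Both conditions are open, and lump-sum transfers preserve viability. Two games are \emph{linked} if they are joined by a continuous path of viable games in $\G$. By~\eqref{eq:threat}, we have the following.
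\begin{itemize}
\item[(V)] A game in $\G$ with an inefficient non-degenerate equilibrium is viable.
\end{itemize}
Deterrence imposes one inequality per player. The next lemma shows that along the way we only need to control their sum.

\begin{lemma}\label{lem:path}
If two safe games are linked, then for all sufficiently small $\delta$ there is a deterrent schedule from one to the other, with at least one and at most $O(1/\delta)$ rounds.
\end{lemma}

\begin{proof}
Let $\gamma:[0,1]\to\G$ be a viable path between them, and let $C(s):=\{z\in Z:\gamma(s)+z\text{ is safe}\}$. This set is convex. It contains the vector with coordinates $\Phi(\gamma(s))/n-\bar v_i(\gamma(s))$. Each of its elements also lies in $C(s')$ for all $s'$ near $s$. A partition of unity therefore gives a continuous selection $z(s)\in C(s)$. Since $0$ lies in $C(0)$ and $C(1)$, we can attach a segment to each end of $\gamma+z$ and obtain a path of safe games between the two given ones. As safety is an open condition, we may take this path to be piecewise linear.

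By compactness, there is $\rho>0$ such that $v<0$ at every game of $\R^{P\times A}$ within distance $\rho$ of the path. Let $\delta\le\rho/n$, and cut the path into $O(1/\delta)$ steps of length at most $\delta$. Each step is realized by balanced pledges: on each outcome, the players whose utility falls pay those whose utility rises. After any deviation, the game is within $n\delta$ of the path, so~\eqref{eq:deter} holds.
\end{proof}

Call a safe game \emph{finishing} if, for all sufficiently small $\delta$, a deterrent schedule with $O(1/\delta)$ rounds (possibly none) leads from it to a game that has an equilibrium with payoff $0$. The game $\Gamma$ is safe by assumption. By Lemmas~\ref{lem:spe} and~\ref{lem:path}, it suffices to link it to a finishing game. We do so with two propositions. The \emph{size} of an equilibrium is the sum of the sizes of its supports.

\begin{proposition}\label{prop:reduce}
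If $u\in\G$ has an inefficient non-degenerate equilibrium $\sigma$ that is not pure, then $u$ is linked to a game with a non-degenerate equilibrium of smaller size.
\end{proposition}

\begin{proposition}\label{prop:efficient}
If a viable game has an efficient non-degenerate equilibrium, then it is linked to a finishing game.
\end{proposition}

Since $\G$ has measure zero in $\R^{P\times A}$, we also need a genericity statement inside $\G$.

\begin{lemma}\label{lem:dense}
Regular games are dense in $\G$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:dense}, some game linked to $\Gamma$ has a non-degenerate equilibrium. Among all such games $u$ and equilibria $\sigma$, choose a pair in which $\sigma$ has minimum size. If $\sigma$ is efficient, Proposition~\ref{prop:efficient} applies. Otherwise $\sigma$ is pure by Proposition~\ref{prop:reduce}, and hence strict. A lump-sum transfer makes it pay $w(\sigma)/n<0$ to each player. The resulting game is safe and has $\delta^*>0$. The schedule of Section~\ref{sec:pure} shows that it is finishing.
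\end{proof}

We prove Proposition~\ref{prop:efficient} in Appendix~\ref{app:efficient} and Lemma~\ref{lem:dense} in Appendix~\ref{app:dense}. We now turn to Proposition~\ref{prop:reduce}.

\subsection{Reduction to Full Support}\label{sec:full}

A \emph{subsidy} to player $i$ is a payment $c_i(a_i)$, of either sign, that she receives from another player and that depends only on her own action. It does not affect the payer's incentives.

Let $S=\prod_iS_i$ be the support of $\sigma$. We claim that it suffices to prove Proposition~\ref{prop:reduce} for the restriction of $u$ to $S$, where viability still means $\Phi<0$ and inefficiency still means $w<0$. Suppose that we have a suitable path of games on $S$. Extend each of them by $u$ outside $S$, and give each player $i$ a subsidy of $0$ on $S_i$ and $-M$ elsewhere. For $M$ large, the actions outside $S_i$ are strictly dominated in all these games and in all nearby ones. So the extended games have the same robust threat values and the same non-degenerate equilibria as their restrictions. The first of them is linked to $u$: as the subsidies are introduced gradually, $\sigma$ remains non-degenerate and (V) applies.

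We may thus assume that $\sigma$ has full support. Of the welfare function, we will use only that $w\le0$ and that $w$ is negative somewhere. In particular, every profile with full support is inefficient.

Let $1,\dots,m$ be the players with at least two actions. The others have a single action and are omitted from strategy profiles. We have $m\ge2$, since for $m=1$ the indifference map would be constant. We treat $m=2$ next, and $m\ge3$ in Appendix~\ref{app:three}.

\subsection{Two Mixing Players}\label{sec:two}

Let $U_1,U_2$ be the payoff matrices of players 1 and 2, with rows $A_1$ and columns $A_2$. Call a vector \emph{zero-sum} if its entries add up to $0$. For $S\subseteq A_1$ and $T\subseteq A_2$, consider the following condition.
\begin{itemize}
\item[($*$)] No nonzero zero-sum $q$ supported on $T$ makes $U_1q$ constant on $S$, and no nonzero zero-sum $p$ supported on $S$ makes $U_2^\top p$ constant on $T$.
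\end{itemize}
It says that the indifference map for the supports $(S,T)$ has an invertible derivative. So it holds for $(A_1,A_2)$, and counting dimensions gives $|A_1|=|A_2|\ge2$. For $|S|=|T|$, the condition fails for $(U_1+\Delta,U_2-\Delta)$ only when a nonzero polynomial in $\Delta$ vanishes. After a small transfer, under which $\sigma$ persists, we may therefore assume ($*$) whenever $|S|=|T|$.

\paragraph{Moving the equilibrium.} Let $p,q$ be vectors whose entries add up to $1$, possibly with negative entries. Let $u[p,q]$ be the game in which players 1 and 2 pay each other the subsidies
\[
c_1:=U_1(\sigma_2-q),\qquad c_2:=U_2^\top(\sigma_1-p).
\]
In this game all rows are tied against $q$, all columns are tied against $p$, and ($*$) is unaffected. If $p,q>0$, then $(p,q)$ is an inefficient non-degenerate equilibrium of $u[p,q]$. Such pairs form a convex set containing $\sigma$, so all these games are linked to $u=u[\sigma]$.

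\paragraph{Choosing a row and a column to remove.} For each row $\alpha$ and each column $\beta$, there are unique zero-sum vectors $e^\alpha\in\R^{A_2}$ and $d^\beta\in\R^{A_1}$ with
\[
U_1e^\alpha=-\mathbf 1_\alpha+\text{const},\qquad U_2^\top d^\beta=-\mathbf 1_\beta+\text{const},
\]
where $\mathbf 1_\alpha$ and $\mathbf 1_\beta$ are unit vectors. By ($*$) for $(A_1,A_2)$, we have $\sum_\alpha e^\alpha=0$. By ($*$) for $(A_1\setminus\{\alpha\},A_2\setminus\{\beta\})$, the entries $e^\alpha(\beta)$ and $d^\beta(\alpha)$ are nonzero.

Fix an outcome $b$ with $w(b)<0$ and a column $\beta\ne b_2$. As functions of $\alpha$, both $d^\beta(\alpha)$ and $e^\alpha(\beta)$ add up to $0$, so each is negative somewhere. If they are never negative at the same row, then they are negative at two different rows, one of which is not $b_1$. Hence there is a row $\alpha$ for which one of the following holds.
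\begin{itemize}
\item[(i)] $d^\beta(\alpha)$ and $e^\alpha(\beta)$ are both negative.
\item[(ii)] They have opposite signs, $\alpha\ne b_1$ and $\beta\ne b_2$.
\end{itemize}
Write $d:=d^\beta$ and $e:=e^\alpha$. Let $\bar p$ and $\bar q$ be uniform on $A_1\setminus\{\alpha\}$ and $A_2\setminus\{\beta\}$, and set
\[
p_\lambda:=\bar p-\lambda d,\qquad q_\mu:=\bar q-\mu e .
\]
In $u[p_\lambda,q_\mu]$, the rows other than $\alpha$ are tied against $\bar q$, and row $\alpha$ earns $\mu$ less. Likewise, the columns other than $\beta$ are tied against $\bar p$, and column $\beta$ earns $\lambda$ less. So for $\lambda,\mu>0$, the profile $(\bar p,\bar q)$ is a non-degenerate equilibrium of smaller size. It remains to link $u$ to one of these games.

In case (i), $p_\lambda,q_\mu>0$ for small $\lambda,\mu>0$, and we are done.

\paragraph{Handing over the threat.} In case (ii), the old equilibrium disappears exactly when the new one appears. By symmetry, assume that $d(\alpha)<0<e(\beta)$. As a preliminary step, let player 2 pay each player $j\ge3$ the amount $-u_j(a_1,\bar q)$ on row $a_1$. This changes no incentives and leaves $d$ and $e$ unchanged, so we may assume that $u_j(a_1,\bar q)=0$ for all $a_1$ and all $j\ge3$.

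Fix a small $\lambda>0$, so that $p_\lambda>0$. For small $\mu<0$ we have $q_\mu>0$, so $u[p_\lambda,q_\mu]$ is linked to $u$. For $\mu>0$ the game is viable by (V), because $b$ is in the support of $(\bar p,\bar q)$. Only the game $g:=u[p_\lambda,\bar q]$, at $\mu=0$, is left.

Let $g'$ be any game close to $g$. By ($*$), there are unique vectors $p',q',p'',q''$ with entries adding up to $1$ such that, in $g'$,
\begin{itemize}
\item all columns are tied against $p'$, and all rows are tied against $q'$;
\item $p''(\alpha)=0$, and the columns other than $\beta$ are tied against $p''$;
\item $q''(\beta)=0$, and the rows other than $\alpha$ are tied against $q''$.
\end{itemize}
As $g'\to g$, we have $p'\to p_\lambda$, $p''\to\bar p$ and $q',q''\to\bar q$. If $q'(\beta)\ge0$, then $(p',q')$ is an equilibrium of $g'$.

Suppose instead that $q'(\beta)<0$. The zero-sum vector $q''-q'$ keeps the rows other than $\alpha$ tied. So it equals $\mu'e'$ for some real $\mu'$, where $e'$ is the analogue of $e$ in $g'$. Its $\beta$-entry gives $\mu'e'(\beta)=-q'(\beta)>0$, and $e'(\beta)>0$ by continuity. Hence $\mu'>0$, and row $\alpha$ is strictly worse than the other rows against $q''$. Column $\beta$ is strictly worse than the other columns against $p''$, since this gap tends to $\lambda$. So $(p'',q'')$ is an equilibrium of $g'$.

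In both cases $g'$ has an equilibrium close to $(p_\lambda,\bar q)$ or to $(\bar p,\bar q)$. Therefore
\[
\bar v_i(g)\le\max\{g_i(p_\lambda,\bar q),\,g_i(\bar p,\bar q)\}\qquad\text{for all }i .
\]
Every player other than player 2 gets the same payoff from these two profiles. Summing over $i$ thus gives $\Phi(g)\le\max\{w(p_\lambda,\bar q),w(\bar p,\bar q)\}<0$. This proves Proposition~\ref{prop:reduce} for $m=2$.

\section{Conclusion}\label{sec:conclusion}

With a small cap, transfers between the players implement every efficient payoff vector strictly above the robust threat values. In almost every game, burning adds no efficient payoffs in the limit of small caps. The contrast between~\cite{GOC} and~\cite{JW} can therefore be attributed to staging and caps alone. We leave two questions open.

First, Theorem~\ref{thm:main} says nothing when the robust threat values add up to $w_{\max}$ or more. We do not know whether every finite game has an efficient subgame perfect equilibrium for small caps.

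Second, when the threats are mixed, our cap comes from a compactness argument. It would be interesting to find an explicit bound in this case, as Theorem~\ref{thm:pure} does for pure threats.

\appendix

\section{Proof of Proposition~\ref{prop:reduce} for Three or More Mixing Players}\label{app:three}

We continue from Section~\ref{sec:full} with $m\ge3$. Here we can keep $\sigma$ and create a strict pure equilibrium next to it, although not at an outcome of our choice. Indices range over $1,\dots,m$ and are taken modulo $m$. A function on $A_i$ is \emph{centered} if its mean under $\sigma_i$ is $0$.

Define
\[
K(a):=\sum_{i}\big(u_i(a)-u_i(\sigma_i,a_{-i})\big).
\]
Its mean under $\sigma$ is $0$. We may assume that $K$ is not identically $0$. Otherwise, let player 3 pay player 1 the amount $\epsilon f_1(a_1)f_2(a_2)$, where $f_1$ and $f_2$ are nonzero and centered. For small $\epsilon$ this keeps $\sigma$ a non-degenerate equilibrium, and it adds $\epsilon f_1f_2$ to $K$. Since $\sigma$ has full support, there is then an outcome $b$ with $\kappa:=K(b)/m>0$.

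Let $y_i$ be the centered function that equals $1$ at $b_i$ and a negative constant elsewhere. Set
\begin{align*}
\varphi_i(a_i)&:=\kappa\,y_i(a_i)-\big(u_i(a_i,b_{-i})-u_i(\sigma_i,b_{-i})\big),\\
\psi_i&:=\varphi_i-\varphi_i(b_i)\,y_i .
\end{align*}
These functions are centered, $\psi_i(b_i)=0$, and $\sum_i\varphi_i(b_i)=m\kappa-K(b)=0$. Now define
\[
\Psi_i(a):=\psi_i(a_i)\prod_{j\ne i}y_j(a_j),\qquad
h_i(a):=\varphi_i(b_i)\prod_jy_j(a_j)+\Psi_i(a)-\Psi_{i-1}(a),
\]
and let $h$ be zero for the players with a single action. Then $\sum_ih_i=0$, so $h$ is a transfer.

Each term of $h_i(a_i,p_{-i})$ is a product containing $m-1\ge2$ factors that vanish at $p=\sigma$. So adding a multiple of $h$ changes neither the value nor the derivative of the indifference map at $\sigma$. By (V), $u$ is linked to $u+h$.

On the outcomes $(a_i,b_{-i})$, the term $\Psi_{i-1}$ vanishes, and so $h_i(a_i,b_{-i})=\varphi_i(a_i)$. Hence
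\[
(u_i+h_i)(a_i,b_{-i})=u_i(\sigma_i,b_{-i})+\kappa\,y_i(a_i),
\]
which is uniquely maximized at $b_i$. Thus $b$ is a strict equilibrium of $u+h$. \qed

\section{Proof of Proposition~\ref{prop:efficient}}\label{app:efficient}

Let $u$ be viable, with an efficient non-degenerate equilibrium $\sigma$. Note that $w=0$ on the whole support of $\sigma$.

\subsection{Two Players}

After a lump-sum transfer, $u(\sigma)=0$. Then $\bar v(u)\le0$ and $\Phi(u)<0$, so we may assume that $\bar v_2(u)<0$. Let $g^\theta:=u+(-\theta,\theta)$, and fix $\eta>0$ with $\bar v_2(u)+\eta<0$. The game $g^\eta$ is safe and linked to $u$. To see that it is finishing, let player 2 pay $\eta$ to player 1 on all outcomes, in installments of at most $\delta$. This leads back to $u$. A deviation $t$ produces a game $g^\theta+t$ with $\theta\in[0,\eta]$.

If player 2 deviates, then $v_2(g^\theta+t)\le v_2(u+t)+\eta<0$ for small $\delta$.

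Suppose that player 1 deviates. For small $\delta$, independently of $\theta$, the game $g^\theta+t$ has an equilibrium $\tau$ with the same supports as $\sigma$. Player 1 is indifferent on her support, so her payoff from $\tau$ is
\[
(g^\theta+t)_1(\sigma_1,\tau_2)\le u_1(\sigma_1,\tau_2)=-u_2(\sigma_1,\tau_2)=-u_2(\sigma)=0 .
\]
The first equality holds because $w=0$ on the support. The second holds because, in $u$, player 2 is indifferent on her support against $\sigma_1$. So the schedule is deterrent.

\subsection{Three or More Players}

By Lemma~\ref{lem:dense} we may assume that $u$ is regular, since $\sigma$ persists with the same supports and so remains efficient. Let $H$ be the linear space of all $h\in\R^{P\times A}$ such that $\sum_ih_i=0$ and each $h_i$ is independent of $a_i$. It contains the lump-sum transfers. All games $u+h$ with $h\in H$ are regular and have the same equilibria.

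\begin{lemma}\label{lem:onto}
Two distinct equilibria $\tau,\tau'$ of $u$ differ in the strategies of at least two players, and the map $h\mapsto h(\tau)-h(\tau')$ sends $H$ onto $Z$.
\end{lemma}

\begin{proof}
If they differed for only one player, the whole segment between them would consist of equilibria, which is impossible in a regular game. So let them differ for $k$ and $\ell$. Choose a function of $a_k$ with different means under $\tau$ and $\tau'$. Transferring a multiple of it between two players $i,j\ne k$ shows that the image contains $\mathbf 1_i-\mathbf 1_j$. The same holds for $i,j\ne\ell$. As there is a player other than $k$ and $\ell$, these vectors span $Z$.
\end{proof}

Suppose first that $u$ has an inefficient equilibrium $\tau$. By (V), all games $u+h$ are linked to $u$. By Lemma~\ref{lem:onto} and a lump-sum transfer, we can choose $h$ so that $\sigma$ pays $0$ and $\tau$ pays $w(\tau)/n<0$ to every player. This game is safe, and it is finishing with the empty schedule.

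Now suppose that all equilibria are efficient. Then $\Phi(u+h)\le0$, with equality exactly when all equilibria of $u+h$ have the same payoff vector. As $u$ is viable, it has at least two equilibria, and hence at least three. By Lemma~\ref{lem:onto}, the set of $h$ for which $u+h$ is not viable is empty or an affine subspace of codimension at least $n-1\ge2$. Its complement is path connected, so every viable $u+h$ is linked to $u$.

Fix three equilibria. It suffices to find $h$ such that one of them, say $\pi$, is strictly preferred by each player to at least one of the other two. Indeed, subtracting the payoff vector of $\pi$ then gives a safe game in which $\pi$ pays $0$.

\emph{Case 1: for some $h$, exactly two of the three have the same payoff vector.} Call these two $\pi$ and $\tau$, and call the third $\tau'$. All payoff vectors lie in $Z$, so some player $k$ strictly prefers $\pi$ to $\tau'$. By Lemma~\ref{lem:onto}, an arbitrarily small change of $h$ makes all other players strictly prefer $\pi$ to $\tau$, as required.

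\emph{Case 2: there is no such $h$.} Choose $h$ so that two of the three have the same payoff vector. Then all three do. Let $k$ and $\ell$ be players whose strategies differ in the first two, and choose functions $f(a_k)$ and $f'(a_\ell)$ whose means differ under those two. The means of $f$ under the three equilibria are distinct, since otherwise transferring $f$ between two players other than $k$ would put us in Case 1. The same holds for $f'$.

Each of $f$ and $f'$ has its extreme means at two of the three equilibria, so some equilibrium is extreme for both. After changing signs, it minimizes both. Let a player $j\notin\{k,\ell\}$ pay $\epsilon f'(a_\ell)$ to $k$, and $f(a_k)$ to each player outside $\{j,k\}$. This transfer lies in $H$. All players other than $j$ now rank the common minimizer strictly last. For small $\epsilon>0$, player $j$ ranks the maximizer of $f$ strictly last. We take $\pi$ to be the remaining equilibrium. \qed

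\section{Proof of Lemma~\ref{lem:dense}}\label{app:dense}

Fix $u\in\G$. For $c\in\prod_i\R^{A_i}$, let $u^c\in\G$ be the game in which each player $i$ receives the subsidy $c_i$ from player $i+1$. We show that $u^c$ is regular for almost every $c$. It suffices to consider one of the finitely many choices of supports $S_1,\dots,S_n$. Let $c_S$ denote the subsidies on these supports.

An equilibrium $p$ of $u^c$ with these supports satisfies $F_u(p)=-c_S$ modulo constants, and $DF_{u^c}=DF_u$. By Sard's theorem, for almost every $c_S$ the derivative is invertible at all solutions of this equation. The solutions are then isolated, so there are countably many, and they depend only on $c_S$. For each solution $p$ and each action $a_i\notin S_i$, exactly one value of $c_i(a_i)$ ties $a_i$ with the actions in $S_i$ against $p_{-i}$. By Fubini's theorem, for almost every $c$ there are no such ties, and all equilibria with these supports are non-degenerate. \qed

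\section{Proofs of Corollary~\ref{cor:limit} and Proposition~\ref{prop:caps}}\label{app:caps}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
In either extension, player $i$ can pledge nothing and vote to stop in the first round. By subgame perfection, the players then play an equilibrium of a game within $n\delta$ of $\Gamma$. Since $v_i$ is lower semicontinuous, every subgame perfect equilibrium gives her at least $v_i(\Gamma)-o(1)$ as $\delta\to0$. So both sets lie within $o(1)$ of $X$.

Conversely, suppose that $\sum_iv_i(\Gamma)<w_{\max}$. For every $\epsilon>0$, the set $X$ has a finite $\epsilon$-net of points $x>v(\Gamma)=\bar v(\Gamma)$. By Theorem~\ref{thm:main}, both sets contain this net for small $\delta$. If instead $\sum_iv_i(\Gamma)=w_{\max}$, then every equilibrium is efficient. The unique efficient outcome $a^*$ is then the only equilibrium, and it is strict by regularity. So $X=\{u(a^*)\}$, and Theorem~\ref{thm:pure} applies.
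\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:caps}]
In each case player 1 changes her first-round pledge and votes to stop. Except where stated, her new pledge returns exactly what player 2 transfers to her.

(a) Player 1 pays $2$ more on $(D,C)$. Then $D$ is strictly dominant for her, and $C$ is the unique best reply to it, so she gets $6$. By symmetry, both players get at least $6$ in equilibrium, but $w_{\max}=10$.

(b) On $(B,R)$, player 1 can set the net transfer $z$ that she receives anywhere in an interval of length $\delta>3$. So she can arrange $z<-1$ or $z>2$. In the first case $T$ is strictly dominant, and in the second case $L$ is. Either way $(T,L)$ is the only equilibrium, and she gets $2$. By symmetry, both players get at least $2$, but $w_{\max}=3$.

(c) The actions $B$ and $R$ are provocative, with costs $1$ and $5$, so $\delta^*=1$. If player 2 pledges a positive amount on $(T,L)$, player 1 keeps it, and $T$ guarantees her more than $1$. Otherwise she pays $\delta>1$ on $(T,L)$. Then $B$ is strictly dominant, the only equilibrium is $(B,R)$, and she gets $4$.

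(d) Efficiency requires that nothing be burned on $(B,R)$. Player 1 pays $1+\epsilon$ more on $(B,R)$, and enough on row $T$ to make $B$ strictly dominant. Player 2 then gets $-2+\epsilon$ from $R$ and at most $-2$ from $L$, so player 1 gets $9-\epsilon$. As $\epsilon>0$ is arbitrary and $w_{\max}=7$, player 2 gets at most $-2$ in equilibrium.
\end{proof}

\end{document}
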